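# Robustness of Shortest Paths: An Õ(√k)-Approximation for the k Most Vital Edges of an Undirected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *discrete robustness problem for shortest paths* asks for $k$ edges whose removal from a graph leaves two given vertices as far apart as possible. Frederickson and Solis-Oba noted that the problem has a $k$-approximation algorithm, and asked for a better ratio.

For undirected graphs with $m$ edges and non-negative lengths, a deterministic polynomial-time algorithm is presented that removes at most $k$ edges and approximates the largest attainable distance within a factor $O(\sqrt{k}\,\log^8 m)$. The algorithm gives each vertex a short list of candidate distance labels, and chooses among them with a minimum cut.

Two further results are given, also for undirected graphs and without exceeding the budget. For positive integer destruction costs and budget $B$, the ratio $O((n^2\log(1+B))^{1/3})$ is achieved, where $n$ is the number of vertices. For removing $k$ edges so as to maximize the length of a minimum Steiner tree on $r$ terminals, the ratio $O(\sqrt{k}\,\log^8 m\,\log r)$ is achieved.

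## 1 INTRODUCTION

A robustness function records how much harm an adversary with a given budget can do to the optimum of a problem. Frederickson and Solis-Oba [9] studied these functions in a continuous model, where the adversary raises weights, and in a discrete model, where it removes elements. In Section 7.2 of their paper they raise two questions about the discrete model side by side. The first is whether the problem for minimum spanning trees has a constant-factor approximation. The second is whether the problem for shortest paths has an approximation ratio better than $k$.

The first question has been answered [22, 18, 19]. Those algorithms use the fact that the weight of a minimum spanning tree is a supermodular function of the removed set. The distance between two vertices has no such property. In this paper we take up the second question and show that, in undirected graphs, the ratio $k$ can be replaced by $\sqrt k$ times a polylogarithmic factor.

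### 1.1 The Problem

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges. Parallel edges are allowed. Every edge $e$ has a non-negative rational length $w(e)$ and a positive integer destruction cost $c(e)$. We write $d_{G-F}$ for distance after the removal of a set $F\subseteq E$. Given distinct vertices $s,t$ and an integer budget $B\ge1$, the goal is to attain

$$D=\max\{\,d_{G-F}(s,t)\;:\;F\subseteq E,\ c(F)\le B\,\}.$$

This problem is also called *shortest path interdiction*. When all costs are 1 we write $k$ for $B$, and it is the *$k$ most vital edges* problem.

An algorithm has performance ratio $\alpha$ if it returns a set $F$ with $c(F)\le B$ and $d_{G-F}(s,t)\ge D/\alpha$. As in the analysis of spanning trees in [9], the ratio refers to the value after the removal and not to its increase. A minimum cut computation detects the case $D=\infty$, so we assume that $D$ is finite.

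### 1.2 Overview of Results

All graphs below are undirected, and all algorithms are deterministic, run in polynomial time, and stay within the budget.

**Theorem 1.1** *The $k$ most vital edges problem has an $O(\sqrt k\,\log^8 m)$-approximation algorithm.*

**Theorem 1.2** *With positive integer destruction costs, the problem has an approximation algorithm with ratio $O(\min\{n,\ (n^2\log(1+B))^{1/3}\})$.*

**Theorem 1.3** *The problem of removing $k$ edges so as to maximize the length of a minimum Steiner tree on $r\ge2$ terminals has an $O(\sqrt k\,\log^8 m\,\log r)$-approximation algorithm.*

Theorem 1.1 improves on the ratio $k$ once $k$ exceeds a fixed power of $\log m$. We have not tried to minimize that power or the constants.

The idea of the proof is as follows. Label each vertex by its distance from $s$ after an optimal removal. To separate $s$ from $t$ by a smaller distance $\rho$, it is enough to reproduce these labels in one interval of length $\rho$. Optimal edges that lie entirely above or below the interval are then unnecessary. Let $\sigma$ be the number of edges saved in this way.

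If $\sigma$ is at most about $\sqrt k$, we can place the interval away from all ends of optimal edges, and an ordinary minimum cut finds a solution. Otherwise we spend the savings on *ramps*. These are labelings that rise from $0$ to $\rho$, and they are computed without knowledge of the optimal solution. We show that a cheap subfamily of ramps can replace the unknown labels inside the interval.

Most of the budget may be needed for edges that jump over the whole interval, so we cannot afford to lose even a constant factor on them. We therefore construct the ramps so that a given vertex rarely lies on the slope of any of them. One minimum cut can then choose the ramps and the jumping edges together, and it charges almost every jumping edge its true cost.

### 1.3 Related Work

The problem goes back to Corley and Sha [8]. It is NP-hard [4, 5], and exact methods based on integer programming are given in [15]. Its continuous version is solvable in polynomial time [10]. Khachiyan et al. [16] proved that ratios below 2 are NP-hard to achieve. Lee [17] ruled out every constant ratio under the Unique Games Conjecture, even in undirected graphs.

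On the algorithmic side, the ratio $k$ is stated in [9]. For unit lengths, Bazgan et al. [6] obtain the ratio $n/2^{O(\sqrt{\log n})}$ in time that is fixed-parameter tractable in $k$. Baier et al. [3] approximate the length-bounded cut problem, in which the distance is prescribed and the cost is minimized. We know of no earlier polynomial-time algorithm that stays within the budget and has ratio $k^{1-\varepsilon}\log^{O(1)}m$ or $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

For minimum spanning trees, the $O(\log k)$ ratio of [9] was reduced to 14 by Zenklusen [22], to 4 by Linhares and Swamy [18], and to $2+\varepsilon$ by Luo, Wang, Wang and Yu [19].

We use several known techniques.

- The network in Lemma 2.1 is the usual one for ordered labels; see Ishikawa [14].
- The clusters in Section 4.2 form a sparse cover in the sense of Awerbuch and Peleg [2]. Chechik et al. [7] used connectivity inside such clusters to estimate distances after edge failures, and Lemma 4.2 is an argument of the same kind.
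- Averaging hierarchical decompositions so as to balance edge loads is due to Räcke [20]. We do the averaging with multiplicative weights [1].
- Metrics that mix a hop count with a second length, and hierarchies that omit some vertices, come from the work of Haeupler, Hershkowitz and Zuzic [13] and of Ghaffari, Haeupler and Zuzic [11]. Sections 4.3 and 4.4 adapt their approach to a single root.

Our contribution is to turn these hierarchies into short label lists, and to pay for their use out of edges saved from an optimal solution.

### 1.4 Presentation Overview

Section 2 contains two lemmas on labelings. Section 3 proves Theorem 1.1, assuming a theorem on ramps that is proved in Section 4. Sections 5 and 6 prove Theorems 1.2 and 1.3. Section 7 lists open problems.

## 2 Preliminaries

An *$\alpha$-test* is a procedure that receives a rational $\rho>0$ and either fails or returns a set $F$ with $c(F)\le B$ and $d_{G-F}(s,t)\ge\rho$. It is not allowed to fail when $\rho\le D/\alpha$.

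A polynomial-time $\alpha$-test gives a $2\alpha$-approximation algorithm. To see this, let $w_0$ be the smallest positive length. If $D>0$, then $w_0\le D\le w(E)$. Run the test for $\rho=w(E),\,w(E)/2,\ldots$, stopping after the first value below $w_0/\alpha$, and keep the best set found. If $D=0$, the empty set is optimal.

### 2.1 Labelings

A *labeling* is a function $\varphi:V\to\mathbb R$. It *breaks* an edge $e=uv$ if $|\varphi(u)-\varphi(v)|>w(e)$. Let $\mathrm{brk}(\varphi)$ be the set of edges that it breaks. The following facts are immediate.

**Property 2.1**

1. *$d_{G-\mathrm{brk}(\varphi)}(u,v)\ge|\varphi(u)-\varphi(v)|$ for all $u,v$.*
2. *$\mathrm{brk}(\max\{\varphi,\varphi'\})\subseteq \mathrm{brk}(\varphi)\cup\mathrm{brk}(\varphi')$.*
3. *$\mathrm{brk}(f\circ\varphi)\subseteq\mathrm{brk}(\varphi)$ for every 1-Lipschitz function $f$.*
4. *For $Y\subseteq E$, a non-empty $A\subseteq V$ and $b\ge0$, the labeling $\min\{b,\,d_{G-Y}(A,\cdot)\}$ breaks only edges of $Y$.*

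Suppose that every vertex $v$ has a finite *list* $L(v)\subseteq[0,\rho]$ containing $0$ and $\rho$. A labeling is *admissible* if $\varphi(v)\in L(v)$ for all $v$, $\varphi(s)=0$, and $\varphi(t)=\rho$. Its *price* is

$$\sum_{e\in\mathrm{brk}(\varphi)}c(e)\,\bigl(|L(u_e)|-1\bigr),$$

where $u_e$ is the end of $e$ with the smaller label.

**Lemma 2.1** *One minimum cut computation finds a set $F$ such that $d_{G-F}(s,t)\ge\rho$ and $c(F)$ is at most the price of every admissible labeling.*

**Proof.** Create a node $[v,x]$ for each $v\in V$ and $x\in L(v)\setminus\{\rho\}$. Add an arc of infinite capacity from $[v,x]$ to $[v,x']$ whenever $x<x'$. The source is $[s,0]$, and the sink is the node $[t,x]$ with largest $x$. Finite cuts correspond to admissible labelings, with $[v,x]$ on the source side exactly when $\varphi(v)\le x$.

Consider each edge $e$, each ordering $(u,v)$ of its ends, and each $x\in L(u)$ with $x+w(e)<\rho$. Add an arc of capacity $c(e)$ from $[u,x]$ to $[v,y]$, where $y$ is the largest member of $L(v)$ that is at most $x+w(e)$. This arc is cut exactly when $\varphi(u)\le x$ and $\varphi(v)>x+w(e)$.

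If $e$ is not broken, none of its arcs is cut. If $e$ is broken, the arc leaving $[u_e,\varphi(u_e)]$ is cut, and at most $|L(u_e)|-1$ arcs of $e$ are cut. So the capacity of the cut lies between $c(\mathrm{brk}(\varphi))$ and the price of $\varphi$. Return $\mathrm{brk}(\varphi)$ for the labeling given by a minimum cut. $\square$

### 2.2 Windows

Let $F^*$ be an optimal solution and let $\pi=\min\{D,\,d_{G-F^*}(s,\cdot)\}$. We use only the following properties of $\pi$:

$$\pi:V\to[0,D],\qquad \pi(s)=0,\qquad \pi(t)=D,\qquad c(\mathrm{brk}(\pi))\le B. \tag{1}$$

A *window* is an open interval $J=(b,b')\subseteq(0,D)$. It determines two subsets of $\mathrm{brk}(\pi)$.

- $\mathrm{In}(J)$ consists of the edges with at least one end labeled in $J$.
- $\mathrm{Out}(J)$ consists of the edges with both labels at most $b$, or both labels at least $b'$.

**Lemma 2.2** *Divide $(0,D)$ into $M\ge16\ln(1+B)$ windows of equal length. More than half of them satisfy*

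$$c(\mathrm{In}(J))\le \frac{16\ln(1+B)}{M}\;c(\mathrm{Out}(J)).$$

**Proof.** Let $x_i=iD/M$ and $J_i=(x_{i-1},x_i)$. Let $A_i$ be the cost of the edges of $\mathrm{brk}(\pi)$ whose smaller label exceeds $x_i$. Let $Z_i$ be the cost of those whose larger label is at most $x_i$. Then

$$c(\mathrm{In}(J_i))\le (A_{i-1}-A_i)+(Z_i-Z_{i-1}),\qquad c(\mathrm{Out}(J_i))\ge A_i+Z_{i-1}.$$

Put

$$g_i=\frac{1+A_{i-1}}{1+A_i}\cdot\frac{1+Z_i}{1+Z_{i-1}},\qquad \eta=\frac{4\ln(1+B)}M\le\frac14 .$$

Both factors of $g_i$ are at least 1, and $\prod_i g_i\le(1+B)^2$. Hence more than half of the indices have $g_i\le \exp(\eta)\le1+\frac43\eta$. For such an index,

$$c(\mathrm{In}(J_i))\le\tfrac43\eta\,\bigl(2+c(\mathrm{Out}(J_i))\bigr).$$

If $c(\mathrm{Out}(J_i))\ge1$, the right side is at most $4\eta\,c(\mathrm{Out}(J_i))$, as required. Otherwise it is less than 1, and the integer $c(\mathrm{In}(J_i))$ is zero. $\square$

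## 3 Discrete Robustness Problem for Shortest Paths

In this section and the next, all destruction costs are 1.

### 3.1 Ramps

A *ramp* is a labeling $\theta:V\to[0,\rho]$ with $\theta(s)=0$. For a family $\Theta$ of ramps, let $\ell(v)$ be the number of members with $0<\theta(v)<\rho$.

The next theorem supplies families in which $\ell(v)$ is small on average. For every small edge set $Q$, they also contain an inexpensive cover of the vertices that the removal of $Q$ puts far from $s$.

**Theorem 3.1** *Let $\kappa\ge8$, $H\le2^\kappa$ and $2\le a\le H/2$ be integers. Let $G$ have at most $2^\kappa$ vertices and at most $2^\kappa$ edges. Suppose that every vertex is within distance $\rho$ of $s$ and every edge has length at most $\rho/a$. In time polynomial in $\kappa$, $H$ and the size of the input, one can list the support of a probability distribution on families $\Theta$ of ramps with the following properties.*

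*(a) For every vertex $v$, we always have $\ell(v)\le4\kappa^2$, and $\mathbb E[\ell(v)]\le8\kappa^2a/H$.*

*(b) For every $Q\subseteq E$ with $|Q|\le\kappa^3H$, each $\Theta$ has a subfamily $\Theta_Q$ such that*

$$\mathbb E\Bigl[\sum_{\theta\in\Theta_Q}|\mathrm{brk}(\theta)|\Bigr]\le 2304\,\kappa^5a\,|Q|,$$

*and every vertex $v$ with $d_{G-Q}(s,v)>648\,\kappa^4H\rho/a$ has $\theta(v)=\rho$ for some $\theta\in\Theta_Q$.*

### 3.2 The Algorithm

Let $\kappa\ge8$ be the smallest integer with $2^\kappa\ge mk+1$, and let $H=\lceil\sqrt k/\kappa^4\rceil$. Since $D$ is finite, $k<m$, and so $\kappa=O(\log m)$.

Given $\rho$, form a graph $G_\rho$ in three steps. First discard the edges of length at least $\rho$. Then subdivide each remaining edge into $k$ *pieces* of equal length. Finally discard the vertices at distance at least $\rho$ from $s$. The test is shown in Figure 1.

```
Algorithm terrace (G, s, t, k, ρ)
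    Build G_ρ.
    if t is not in G_ρ then output the empty set and stop.
    Let T contain only the empty family of ramps.
    for a = 2, ..., ⌊H/2⌋ do
        Add to T all families listed by Theorem 3.1 for G_ρ, κ, H, a.
    end for
    for each Θ in T do
        L(v) ← {0, ρ} ∪ {θ(v) : θ in Θ}, for every vertex v of G_ρ
        F ← the set found in G_ρ by Lemma 2.1
        if |F| ≤ k then
            Output the edges of G that have a piece in F, and stop.
        end if
    end for
    Fail.
```

Figure 1: Algorithm *terrace*.

The graph $G_\rho$ is connected and has at most $mk$ edges, each of length less than $\rho/k$. Since $a\le H\le k$, Theorem 3.1 applies, and *terrace* runs in polynomial time.

Any output is correct. Indeed, an $s$-$t$ path of $G$ of length less than $\rho$ survives, subdivided, in $G_\rho$, and so it contains a piece in $F$.

### 3.3 Performance Ratio of the Algorithm

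**Lemma 3.1** *Algorithm terrace does not fail if $D\ge2^{32}\kappa^8\sqrt k\,\rho$.*

**Proof.** We may assume that $t$ belongs to $G_\rho$. Removing at most one piece of each optimal edge leaves $s$ and $t$ at distance at least $D$ in $G_\rho$. So $G_\rho$ has a labeling $\pi$ satisfying (1) with $B=k$. The rest of the proof takes place in $G_\rho$.

Lemma 2.2 with $M=16\kappa$ gives a window $J_0$ with

$$|\mathrm{In}(J_0)|\le\sigma,\qquad\text{where }\sigma=|\mathrm{Out}(J_0)|\le k.$$

Divide $J_0$ into $j$ windows of equal length, where $j$ is chosen below. The edges of $\mathrm{In}(J_0)$ have at most $2\sigma$ ends. Hence one of these windows, $J=(x-R,\,x+R)$, satisfies

$$R=\frac{D}{32\kappa j},\qquad |Q|\le\frac{2\sigma}{j},\qquad\text{where }Q=\mathrm{In}(J).$$

Both of our choices of $j$ will give $R\ge2\rho$. Define

$$\varphi^*=\min\{\rho,\ \max\{0,\ \pi-x\}\},\qquad X=\{v: 0<\varphi^*(v)<\rho\}.$$

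Then $\varphi^*(s)=0$ and $\varphi^*(t)=\rho$. The two ends of an edge of $\mathrm{Out}(J_0)$ receive the same label from $\varphi^*$. Since $\mathrm{brk}(\varphi^*)\subseteq\mathrm{brk}(\pi)$,

$$|\mathrm{brk}(\varphi^*)|\le k-\sigma. \tag{2}$$

Now consider the labeling $\max\{0,\,R-|\pi-x|\}$. It vanishes at $s$ and at both ends of every edge of $\mathrm{brk}(\pi)\setminus Q$. It therefore breaks only edges of $Q$, and Property 2.1 gives

$$d_{G_\rho-Q}(s,v)>R-\rho\qquad\text{for all }v\in X. \tag{3}$$

*Case 1: $\sigma<2^{16}\kappa^6\sqrt k$.* Take $j=2\sigma+1\le2^{18}\kappa^6\sqrt k$. Then $Q=\emptyset$ and $R\ge2\rho$. Every vertex of $G_\rho$ is within distance $\rho$ of $s$, so (3) forces $X=\emptyset$. Thus $\varphi^*$ is admissible for the lists $\{0,\rho\}$ of the empty family. By (2) its price is at most $k$.

*Case 2: $\sigma\ge2^{16}\kappa^6\sqrt k$.* Since $\sigma\le k$, we have $\sqrt k\ge2^{16}\kappa^6$. Hence $\sqrt k/\kappa^4\le H\le2\sqrt k/\kappa^4$, and $\kappa^3H\le\sigma$. Take

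$$a=\Bigl\lfloor\frac{\sigma}{2^{15}\kappa^6\sqrt k}\Bigr\rfloor,\qquad j=\Bigl\lceil\frac{2\sigma}{\kappa^3H}\Bigr\rceil\le\frac{3\sigma}{\kappa^3H}.$$

Then $2\le a\le H/2$ and $|Q|\le\kappa^3H$. Using $\sigma\le2^{16}\kappa^6\sqrt k\,a$ and the hypothesis on $D$, we get

$$R\ \ge\ \frac{D\kappa^2H}{96\,\sigma}\ \ge\ \frac{2^{16}}{96}\cdot\frac{\kappa^4H\rho}{a}\ \ge\ \frac{648\,\kappa^4H\rho}{a}+\rho. \tag{4}$$

Draw $\Theta$ from the distribution of Theorem 3.1 for this value of $a$. Let $\varphi$ be the pointwise maximum of $\varphi^*$ and the ramps in $\Theta_Q$.

By (3), (4) and part (b), $\varphi=\rho$ on $X$. Outside $X$, the labeling $\varphi^*$ takes only the values $0$ and $\rho$. It follows that $\varphi(v)\in L(v)$ for every $v$. Also $\varphi(s)=0$ and $\varphi(t)=\rho$, so $\varphi$ is admissible.

Every edge broken by $\varphi$ is broken by $\varphi^*$ or by a ramp of $\Theta_Q$. Moreover $|L(v)|-1\le1+\ell(v)\le5\kappa^2$. The price of $\varphi$ is therefore at most

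$$\sum_{uv\in\mathrm{brk}(\varphi^*)}\bigl(1+\ell(u)+\ell(v)\bigr)+5\kappa^2\sum_{\theta\in\Theta_Q}|\mathrm{brk}(\theta)| .$$

The sets $\mathrm{brk}(\varphi^*)$ and $Q$ do not depend on $\Theta$. By (2) and Theorem 3.1, the expected price is at most

$$k-\sigma+\frac{16\kappa^2ak}{H}+11520\,\kappa^{10}aH\ \le\ k-\sigma+(16+23040)\,\kappa^6a\sqrt k\ \le\ k .$$

So some listed family has an admissible labeling of price at most $k$.

In both cases, Lemma 2.1 returns at most $k$ edges for one of the families that the algorithm tries. $\square$

Algorithm *terrace* is thus a $2^{32}\kappa^8\sqrt k$-test. Theorem 1.1 will follow once Theorem 3.1 is proved.

## 4 Constructing the Ramps

In this section $G=(V,E)$, $\kappa$, $H$ and $a$ are as in Theorem 3.1, and $E\neq\emptyset$. Put $\delta=2\rho/(a-1)$. Then $\delta\le4\rho/a$, and every edge has length at most $\delta$.

### 4.1 Growing Balls

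**Lemma 4.1** *Let $U$ be a non-empty set of at most $2^\kappa$ points of a pseudometric space. Let $\gamma>0$, and let $\beta\ge1$ be an integer. One can efficiently find disjoint subsets of $U$, each containing a designated center, such that*

1. *every point of a subset is within distance $\beta\kappa\gamma$ of its center,*
2. *different subsets are more than $\gamma$ apart, and*
3. *the subsets together contain more than $2^{-1/\beta}|U|$ points.*

*Any one point of $U$ may be prescribed to be a center.*

**Proof.** Pick a remaining point $z$, starting with the prescribed one. Let $N_i$ be the set of remaining points within distance $i\gamma$ of $z$. Take the least $i\ge0$ with $|N_{i+1}|<2^{1/\beta}|N_i|$. Then $|N_i|\ge2^{i/\beta}$, so $i\le\beta\kappa$. Output $N_i$ with center $z$, remove $N_{i+1}$, and repeat. The points that remain are more than $\gamma$ from $N_i$. Each step outputs more than a $2^{-1/\beta}$ fraction of the points it removes. $\square$

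### 4.2 An Auxiliary Graph

Apply Lemma 4.1 to $V$ with the distance $d_G$, $\gamma=4\delta$ and $\beta=1$. For each resulting subset, form a *cluster* from all vertices of $G$ within distance $2\delta$ of it. These clusters are disjoint. Repeat on the vertices that have not yet been placed in a subset. After at most $\kappa$ repetitions none is left. We obtain clusters with three properties.

- Each vertex lies in at most $\kappa$ clusters.
- Each ball of radius $2\delta$ lies in some cluster.
- Each vertex of a cluster is within distance $(4\kappa+2)\delta$, in $G$, of the center of that cluster.

The auxiliary graph $\hat G$ contains the vertices of $V$, and a node $(v,C)$ for every cluster $C$ and every $v\in C$. It has two kinds of edges. A *link* joins $v$ to each node $(v,C)$. For every edge $e=uv$ of $G$ and every cluster $C$ containing both $u$ and $v$, a *copy* of $e$ joins $(u,C)$ to $(v,C)$.

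Each edge has at most $\kappa$ copies. For $Y\subseteq E$, let $\hat G-Y$ be $\hat G$ without the copies of the edges of $Y$.

**Lemma 4.2** *Let $Y\subseteq E$ and $u,v\in V$.*

1. *If $G-Y$ has a $u$-$v$ path of length $d$, then $\hat G-Y$ has a $u$-$v$ path with at most $2(d/\delta+1)$ links.*
2. *If $\hat G-Y$ has a $u$-$v$ walk with $h$ links, then $d_{G-Y}(u,v)\le9\kappa\delta\,(h/2+2|Y|)$.*

**Proof.** For (1), cut the path into segments, ending a segment as soon as its length reaches $\delta$. There are at most $d/\delta+1$ segments. Each has length at most $2\delta$, so it lies in a cluster. It can be followed in $\hat G-Y$ using one link to enter that cluster and one to leave it.

For (2), assume $u\ne v$. The walk projects to a $u$-$v$ walk in $G-Y$ whose vertices lie in at most $h/2$ clusters. Call the centers of these clusters, and the ends of the edges of $Y$, *anchors*. There are at most $h/2+2|Y|$ anchors.

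From a vertex of the walk, follow a shortest path of $G$ toward the center of its cluster, and stop if an edge of $Y$ is reached. This shows that the vertex is within distance $(4\kappa+2)\delta$ of an anchor in $G-Y$.

Hence the values of $d_{G-Y}(u,\cdot)$ along the walk lie in at most $h/2+2|Y|$ intervals of length $(8\kappa+4)\delta$. These values start at 0 and change by at most $\delta$ in each step. After each interval is extended upward by $\delta$, the intervals therefore cover $[0,\,d_{G-Y}(u,v)]$. The claim follows because $8\kappa+5\le9\kappa$. $\square$

### 4.3 Systems of Cores

For a function $\psi$ on the nodes of $\hat G$, let $\mathrm{var}(\psi)$ be the sum of $|\psi(p)-\psi(p')|$ over all copies $pp'$.

A *system* is an indexed family of sets $K\subseteq V$, called *cores*. Each core has a path $P_K$ in $\hat G$ and a function $\psi_K$ from the nodes of $\hat G$ to $[0,H]$. We require the following.

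- **(S1)** $\psi_K=H$ on $K$, $\psi_K(s)=0$, and $\psi_K$ changes by at most 1 across a link.
- **(S2)** At every vertex, at most $4\kappa^2$ of the functions $\psi_K$ are positive.
- **(S3)** For every vertex $v\ne s$, there are cores containing $v$ whose paths together form a $v$-$s$ walk with at most $32\kappa^3H$ links.

The *load* of an edge $e\in E$ is the sum of $\mathrm{var}(\psi_K)$ over the cores $K$ for which $P_K$ contains a copy of $e$. Put $\Lambda=256\kappa^5H$.

**Lemma 4.3** *Given positive integers $y(e)$, $e\in E$, with $y(E)\le2|E|$, one can compute in polynomial time a system with $\sum_e y(e)\,\mathrm{load}(e)\le\Lambda|E|$.*

**Proof.** Let $\Delta=8\kappa^2H$. For $i=0,1,\ldots,4\kappa$, put $\lambda_i=2^{-i}(\Delta+1)$. Let $d_i$ be the distance in $\hat G$ when links have length 1 and copies of $e$ have length $\lambda_i\,y(e)$. Note that $d_i\ge d_{i+1}$.

A path between distinct vertices of $V$ must use a copy, so such vertices are more than $\Delta$ apart in $d_0$.

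At the other extreme, Lemma 4.2(1) joins $s$ to every $v\in V$ by a path with at most $2(\rho/\delta+1)=a+1\le H$ links. In $d_{4\kappa}$, all copies together have length at most $2\kappa|E|\lambda_{4\kappa}\le18\kappa^3/4^\kappa\le1$. Hence $d_{4\kappa}(s,v)\le H+1\le\Delta$.

*The hierarchy.* We work in rounds. At the start of a round, let $U$ consist of $s$ and all vertices not yet *served*. The set $U$, with center $s$, is the only set of level $4\kappa$.

For $i=4\kappa-1,\ldots,0$, apply Lemma 4.1 inside each set of level $i+1$, using the distance $d_i$, $\gamma=2H$ and $\beta=4\kappa$. Prescribe $s$ as a center in the set that contains it. The resulting subsets are the sets of level $i$, and the set they came from is their *parent*.

Every set of level $i$ lies within $d_i$-distance $\Delta$ of its center. Two sets of level $i$ in the same round are more than $2H$ apart in $d_i$. For sets with the same parent this is Lemma 4.1. For other sets it follows by induction, since $d_i\ge d_{i+1}$.

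The sets of level 0 are singletons, and we declare their vertices served. They include $s$ and make up more than half of $U$. Thus the number of unserved vertices other than $s$ is at least halved, and $\kappa$ rounds suffice.

*The system.* The cores are the sets, over all levels and rounds, that do not contain $s$. For a core $K$ of level $i$, let

$$\psi_K=\max\{0,\ H-d_i(K,\cdot)\},$$

and let $P_K$ be a $d_{i+1}$-shortest path from the center of $K$ to the center of its parent. This path has $d_{i+1}$-length at most $\Delta$.

The vertex $s$ lies in another set of level $i$, so $\psi_K(s)=0$, and (S1) holds. Within one level of one round, the functions $\psi_K$ have disjoint supports. Cores occur in at most $4\kappa^2$ pairs of a level and a round, so (S2) holds.

For (S3), take the round that serves $v$. Follow parents from $\{v\}$ up to the first set that contains $s$, whose center is $s$. This uses at most $4\kappa$ paths, each with at most $\Delta$ links.

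*The loads.* Fix a round and a level $i$. A copy of $e$ contributes to $\mathrm{var}(\psi_K)$ for at most two cores of this level and round, and it contributes at most $\lambda_i\,y(e)$ to each. Summing over these cores,

$$\sum_K\mathrm{var}(\psi_K)\le2\kappa\lambda_i\,y(E)\le4\kappa\lambda_i|E| .$$

Let $y(P_K)$ be the total $y$-value of the copies on $P_K$. Then $y(P_K)\le\Delta/\lambda_{i+1}=2\Delta/\lambda_i$. Summing now over all levels and rounds,

$$\sum_e y(e)\,\mathrm{load}(e)\le\sum_K\mathrm{var}(\psi_K)\,y(P_K)\le4\kappa^2\cdot8\kappa\Delta|E|=\Lambda|E|.\qquad\square$$

### 4.4 Balancing the Loads

**Lemma 4.4** *One can compute in polynomial time $\kappa|E|$ systems over which every edge has average load at most $3\Lambda$.*

**Proof.** Start with $W(e)=1$ for every edge, and repeat the following step $\kappa|E|$ times. Set $y(e)=\lceil|E|\,W(e)/W(E)\rceil$, compute a system by Lemma 4.3, and multiply each $W(e)$ by $1+z(e)$, where $z(e)=\mathrm{load}(e)/(\Lambda|E|)$.

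Lemma 4.3 says that $\sum_e y(e)z(e)\le1$. Hence $0\le z(e)\le1$, and each step multiplies $W(E)$ by at most $1+1/|E|$. At the end, $W(E)\le|E|\exp(\kappa)\le2^{3\kappa}$.

Since $1+z\ge2^z$ on $[0,1]$, the values $z(e)$ of a fixed edge sum to at most $3\kappa$ over all steps. Its average load is therefore at most $3\Lambda$. All loads are multiples of $2^{-4\kappa}$, so all numbers involved have polynomially many bits. $\square$

### 4.5 From Cores to Ramps

**Proof of Theorem 3.1.** Choose one of the systems of Lemma 4.4 uniformly. Independently, choose $\tau$ uniformly in $[0,\,H-a)$. The density of $\tau$ is at most $2/H$.

Call $\tau,\tau+1,\ldots,\tau+a$ the *thresholds*. For a core $K$, an edge of $\hat G$ *straddles* a threshold if $\psi_K$ exceeds the threshold at exactly one of its ends. Let $Y_K$ be the set of edges of $G$ that have a copy straddling some threshold. Define

$$A_K=\{v\in V:\psi_K(v)>\tau+a\},\qquad \theta_K=\max\{0,\ \rho-d_{G-Y_K}(A_K,\cdot)\},$$

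and let $\Theta$ be the family of all $\theta_K$. We have $K\subseteq A_K$, $\theta_K=\rho$ on $A_K$, and $\mathrm{brk}(\theta_K)\subseteq Y_K$.

For a fixed system, $\Theta$ changes only when a threshold passes a value of some $\psi_K$. So there are polynomially many possible families, and they can be listed.

We claim that

$$\theta_K(v)=0\quad\text{whenever }\psi_K(v)\le\tau. \tag{5}$$

A path in $\hat G-Y_K$ from $A_K$ to such a vertex must straddle all $a+1$ thresholds. Its copies straddle none, and by (S1) a link straddles at most one. So the path has at least $a+1$ links. Lemma 4.2(1) then gives $d_{G-Y_K}(A_K,v)\ge\delta(a-1)/2=\rho$, which proves (5). In particular $\theta_K(s)=0$, and $\theta_K$ is a ramp.

*Part (a).* By (5), the condition $0<\theta_K(v)<\rho$ requires $\tau<\psi_K(v)\le\tau+a$. This event is impossible if $\psi_K(v)=0$, and otherwise has probability at most $2a/H$. Both bounds now follow from (S2).

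*Part (b).* Say that a core $K$ is *hit* if $P_K$ contains a copy of an edge of $Q$. Let $\Theta_Q$ consist of the ramps of the hit cores.

Suppose that no core containing a vertex $v\ne s$ is hit. Then the walk of (S3) lies in $\hat G-Q$. By Lemma 4.2(2),

$$d_{G-Q}(s,v)\le9\kappa\delta\,(16\kappa^3H+2\kappa^3H)\le648\,\kappa^4H\rho/a .$$

Thus every vertex at a larger distance belongs to a hit core $K$, and there $\theta_K=\rho$.

It remains to count the broken edges. A copy $pp'$ straddles a given threshold with probability at most $2|\psi_K(p)-\psi_K(p')|/H$. For a fixed system, this gives

$$\mathbb E_\tau|Y_K|\le\frac{2(a+1)}H\,\mathrm{var}(\psi_K)\le\frac{3a}H\,\mathrm{var}(\psi_K).$$

The sum of $\mathrm{var}(\psi_K)$ over the hit cores is at most $\sum_{e\in Q}\mathrm{load}(e)$. By Lemma 4.4, the average of this quantity over the systems is at most $3\Lambda|Q|$. Therefore

$$\mathbb E\Bigl[\sum_{\theta\in\Theta_Q}|\mathrm{brk}(\theta)|\Bigr]\le\frac{3a}{H}\cdot3\Lambda|Q|=2304\,\kappa^5a|Q|.\qquad\square$$

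This completes the proof of Theorem 1.1.

## 5 Graphs with Arbitrary Destruction Costs

When costs differ, the savings may be a minute fraction of the budget, and then even rare overcharging is too expensive. Here we instead give each vertex its own price for being moved far from $s$. The test, shown in Figure 2, does not use Section 4.

```
Algorithm toll (G, s, t, B, ρ)
    Discard the edges of length at least ρ.
    for a = 1, ..., n do
        Let w' be w rounded down to multiples of ρ/a.
        for each vertex v other than s and t do
            F_v ← the set found by Lemma 2.1 for the pair s, v,
                  with lengths w' and all lists {0, ρ/a, 2ρ/a, ..., ρ}
        end for
        Find edges Y, and vertices X other than s and t, that together
            meet every s-t path and minimize c(Y) + Σ_{v in X} c(F_v).
        if this minimum is at most B then
            Output the union of Y and the sets F_v, v in X, and stop.
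        end if
    end for
    Fail.
```

Figure 2: Algorithm *toll*.

The pair $(Y,X)$ is a minimum cut with edge and vertex capacities, so the running time is polynomial. Any output is correct. Indeed, a surviving $s$-$t$ path either uses a discarded edge or visits some $v\in X$. In the latter case its length is at least $\rho$, because $F_v$ has been removed and $w\ge w'$.

Let $\mu=\ln(1+B)$. Put $M=\lceil16(n^2\mu)^{1/3}\rceil$ if $\mu\le n$, and $M=n$ otherwise.

**Lemma 5.1** *Algorithm toll does not fail if $D\ge6M\rho$.*

**Proof.** Let $\pi$ satisfy (1) in the graph without the discarded edges. Divide $(0,D)$ into $M$ equal windows, and let $n_J$ be the number of vertices labeled in $J$. We first find a window with

$$n_J^2\;c(\mathrm{In}(J))\le c(\mathrm{Out}(J)). \tag{6}$$

If $\mu>n$, some window has $n_J=0$. If $\mu\le n$, then $M\ge16\mu$, and more than half of the windows have $n_J\le2n/M$. One of these also satisfies the inequality of Lemma 2.2. It satisfies (6) because $64n^2\mu\le M^3$.

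Write $J=(x-R,\,x+R)$, so that $R\ge3\rho$. Consider the iteration with $a=\max\{1,n_J\}$. Let $X=\{v:x\le\pi(v)\le x+\rho\}$, and let $Y$ be the set of edges with one label below $x$ and the other above $x+\rho$.

The sets $X$ and $Y$ together meet every $s$-$t$ path. All edges have length less than $\rho$, so $Y\subseteq\mathrm{brk}(\pi)\setminus\mathrm{Out}(J)$. Hence $c(Y)\le B-c(\mathrm{Out}(J))$.

Let $v\in X$, and take a simple $v$-$s$ path that avoids $\mathrm{In}(J)$. Follow it up to its first vertex labeled outside $J$. This part has at most $a$ edges. None of them is broken by $\pi$, since each has an end labeled in $J$. Its length is thus at least $R-\rho\ge2\rho$, and its $w'$-length is at least $\rho$.

Now label every vertex by its $w'$-distance from $s$ after the removal of $\mathrm{In}(J)$, truncated at $\rho$. This labeling is admissible for the pair $s,v$. With respect to $w'$ it breaks only edges of $\mathrm{In}(J)$. By Lemma 2.1, $c(F_v)\le a\,c(\mathrm{In}(J))$.

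Since $|X|\le n_J$, inequality (6) gives $\sum_{v\in X}c(F_v)\le c(\mathrm{Out}(J))$. So the minimum computed in this iteration is at most $B$. $\square$

Algorithm *toll* is a $6M$-test, and Theorem 1.2 follows.

## 6 Steiner Trees

Steiner trees are one of the motivations given in [9] for the discrete model. Suppose that $r\ge2$ terminals are given and that all costs are 1. Let $\mathrm{OPT}$ be the largest length of a minimum Steiner tree that can be forced by removing $k$ edges. We assume that no $k$ edges separate two terminals, which can be checked with minimum cuts.

For $r=2$ this is the shortest path problem. The following greedy reduction, in the spirit of the algorithms of [21] and [9] for splitting a graph, shows that more terminals cost only a logarithmic factor. Together with Theorem 1.1 it proves Theorem 1.3.

**Lemma 6.1** *Suppose that algorithm $\mathcal A$ has ratio $\alpha$ on unit-cost shortest path instances with at most $m$ edges and budget at most $k$. Then polynomially many calls to $\mathcal A$ give the ratio $O(\alpha\log r)$ for Steiner trees.*

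**Proof.** We generate candidate solutions of two kinds. First, run $\mathcal A$ with budget $k$ on every pair of terminals.

Second, for each $p=8,\ldots,r$, start with the graph $G$ and a set $Z$ consisting of one terminal. Perform the following step $\lfloor p/8\rfloor$ times. For every terminal $v\notin Z$, run $\mathcal A$ in the current graph with budget $\lfloor8k/p\rfloor$, on the pair formed by $v$ and the set $Z$ merged into one vertex. Take the terminal for which the resulting distance is largest, remove the corresponding edges, and add the terminal to $Z$. At most $k$ edges are removed in all.

To analyze the candidates, let $F^*$ be optimal and assume $\mathrm{OPT}>0$. Order the terminals $v_1,\ldots,v_r$ by the farthest-first rule [12] in $G-F^*$. Let $g_p$ be the distance there from $v_p$ to $\{v_1,\ldots,v_{p-1}\}$. Then $v_1,\ldots,v_p$ are pairwise at distance at least $g_p$, and $\mathrm{OPT}\le\sum_{p=2}^r g_p$. Hence some $p\ge2$ has

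$$p\,g_p\ge\mathrm{OPT}/\ln r.$$

If $p<8$, the candidate for the pair $v_1,v_2$ forces length at least $g_p/\alpha\ge pg_p/(7\alpha)$.

If $p\ge8$, consider the open balls of radius $g_p/2$ around $v_1,\ldots,v_p$ in $G-F^*$. They are disjoint, so fewer than $p/4$ of them are incident with more than $8k/p$ edges of $F^*$. At each step, at most $p/8$ of them meet $Z$. Some ball has neither property.

Removing the edges of $F^*$ incident with that ball puts its center at distance at least $g_p/2$ from $Z$. So the step achieves distance at least $g_p/(2\alpha)$. At the end, $Z$ has at least $\max\{2,p/8\}$ terminals that are pairwise this far apart. A tour through them has length at least $pg_p/(16\alpha)$, and so a tree connecting them has length at least $pg_p/(32\alpha)$.

Finally, evaluate each candidate by a minimum spanning tree of the resulting distances between terminals. This estimates the length of a minimum Steiner tree within a factor 2. Return the candidate with the largest estimate. $\square$

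## 7 Conclusions

### 7.1 Summary of Results

In undirected graphs, the largest distance that the removal of $k$ edges can force is approximable within $O(\sqrt k\,\log^8m)$, in deterministic polynomial time and with no more than $k$ removals. This gives the improvement over the ratio $k$ sought in [9] whenever $k$ exceeds a fixed power of $\log m$. The bound extends to Steiner trees at the cost of a factor $O(\log r)$. With positive integer destruction costs, we obtain a ratio sublinear in $n$ whenever $\log B=o(n)$.

### 7.2 Directions for Future Research

We prove no lower bound, and the hardness results of [16, 17] leave room for much smaller ratios. Our analysis balances two losses. When only $\sigma$ edges are saved, an ordinary cut loses a factor of about $\sigma$, while keeping the slopes of the ramps away from the other edges loses about $k/\sigma$. An exponent below $1/2$ would require a better treatment of the case $\sigma\approx\sqrt k$.

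It would also be useful to replace $\log m$ by $\log k$ in Theorem 1.1, and to remove the dependence on $B$ from Theorem 1.2. Finally, inequality (3) and the construction of Section 4 both use the symmetry of distances, so directed graphs need a different argument.

## References

[1] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: a meta-algorithm and applications*, Theory of Computing, 8 (2012), pp. 121–164.

[2] B. Awerbuch and D. Peleg, *Sparse partitions*, Proceedings of FOCS, 1990, pp. 503–513.

[3] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, *Length-bounded cuts and flows*, ACM Transactions on Algorithms, 7 (2010), Article 4.

[4] M.O. Ball, B.L. Golden, and R.V. Vohra, *Finding the most vital arcs in a network*, Operations Research Letters, 8 (1989), pp. 73–76.

[5] A. Bar-Noy, S. Khuller, and B. Schieber, *The complexity of finding most vital arcs and nodes*, Technical Report CS-TR-3539, University of Maryland, 1995.

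[6] C. Bazgan, T. Fluschnik, A. Nichterlein, R. Niedermeier, and M. Stahlberg, *A more fine-grained complexity analysis of finding the most vital edges for undirected shortest paths*, Networks, 73 (2019); arXiv:1804.09155.

[7] S. Chechik, M. Langberg, D. Peleg, and L. Roditty, *f-sensitivity distance oracles and routing schemes*, Algorithmica, 63 (2012), pp. 861–882.

[8] H.W. Corley and D.Y. Sha, *Most vital links and nodes in weighted networks*, Operations Research Letters, 1 (1982), pp. 157–160.

[9] G.N. Frederickson and R. Solis-Oba, *Robustness analysis in combinatorial optimization*, manuscript.

[10] D.R. Fulkerson and G.C. Harding, *Maximizing the minimum source-sink path subject to a budget constraint*, Mathematical Programming, 13 (1977), pp. 116–118.

[11] M. Ghaffari, B. Haeupler, and G. Zuzic, *Hop-constrained oblivious routing*, Proceedings of STOC, 2021; arXiv:2011.10446.

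[12] T.F. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoretical Computer Science, 38 (1985), pp. 293–306.

[13] B. Haeupler, D.E. Hershkowitz, and G. Zuzic, *Tree embeddings for hop-constrained network design*, Proceedings of STOC, 2021.

[14] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 25 (2003), pp. 1333–1336.

[15] E. Israeli and R.K. Wood, *Shortest-path network interdiction*, Networks, 40 (2002), pp. 97–111.

[16] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao, *On short paths interdiction problems: total and node-wise limited interdiction*, Theory of Computing Systems, 43 (2008), pp. 204–233.

[17] E. Lee, *Improved hardness for cut, interdiction, and firefighter problems*, Proceedings of ICALP, 2017; arXiv:1607.05133.

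[18] A. Linhares and C. Swamy, *Improved algorithms for MST and metric-TSP interdiction*, Proceedings of ICALP, 2017; arXiv:1706.00034.

[19] J. Luo, C. Wang, C. Wang, and W. Yu, *Two (2+ε)-approximation algorithms for minimum spanning tree interdiction*, arXiv:2611.24526, 2026.

[20] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, Proceedings of STOC, 2008, pp. 255–264.

[21] H. Saran and V.V. Vazirani, *Finding k-cuts within twice the optimal*, SIAM Journal on Computing, 24 (1995), pp. 101–108.

[22] R. Zenklusen, *An O(1)-approximation for minimum spanning tree interdiction*, Proceedings of FOCS, 2015; arXiv:1508.01448.
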